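\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\newcommand\loss{\mathrm{Loss}}

\title{Optimal Privacy Odometers with R\'enyi Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A privacy odometer reports a Differential Privacy (DP) guarantee for a sequence of computations whose budgets and stopping time are chosen adaptively. L\'ecuyer (2021) built one from R\'enyi DP (RDP), and later work gave tighter ones.

These odometers all pay for not knowing the final budget. They are either tuned to one budget, or lose a term that grows with the range of budgets they cover. On datasets of size $n$ this is the $\log\log n$ term of Rogers et al., which is unavoidable for tail bounds on the privacy loss.

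We show that it is avoidable for the $(\epsilon,\delta)$-DP guarantee itself. One odometer, with no tuning and no dependence on $n$, stays within a factor $1+\eta$ and an additive $O_\eta(\delta)$ of the standard non-adaptive RDP accountant, for every $\eta>0$ and every R\'enyi curve. It belongs to a family of mixtures over R\'enyi orders, which we prove optimal. When costs may depend on outputs, every valid odometer is dominated by a mixture with the same $\delta$. When concentrated DP costs are announced before each query, the same holds up to a constant factor in $\delta$. In that model we also find the exact asymptotic price of adaptivity: a factor $\frac{2}{3\sqrt\pi}\log^{3/2}(1/\delta)$ in $\delta$.
\end{abstract}

\section{Introduction}

An RDP accountant adds up the R\'enyi curves of a sequence of computations, and converts the sum to an $(\epsilon,\delta)$-DP guarantee at the most favorable order. This is justified when the curves are fixed beforehand. An analyst who tunes the noise during training, or stops once a model is accurate enough, makes both the sum and the best order depend on the data. Privacy odometers \cite{RRUV} are meant for this situation.

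Existing odometers, however, fall short of the accountant. L\'ecuyer \cite[Theorem 2]{Lec} rounds the budget up to a doubling grid, and takes a union bound over grid points and orders. Whitehouse et al.\ \cite{WRRW} obtain tighter bounds for pure and probabilistic DP queries from time-uniform concentration. Ghazi et al.\ \cite{Ghazi} and R\"ais\"a et al.\ \cite{RKH} need no rounding, but work at one order chosen in advance. With $\rho=\frac12\sum_i\epsilon_i^2$, covering all budgets between $1/n^2$ and $1$ leads to the rate $\sqrt{\rho\log(\log(n)/\delta)}$, which matches a lower bound in \cite{RRUV}. Without adaptivity the rate is $\sqrt{\rho\log(e+\sqrt\rho/\delta)}$ \cite{KOV}.

The lower bound concerns the probability that the privacy loss exceeds the reading. Approximate DP also takes into account by how much it is exceeded. In this paper we work directly with the second quantity. We attach an odometer to each measure on R\'enyi orders, through the Legendre transform of a mixture of supermartingales (Theorem~\ref{thm:mix}). This strengthens L\'ecuyer's theorem, and one choice of measure attains the non-adaptive rate, up to an additive $O(\delta)$, at all budgets at once (Theorem~\ref{thm:univ} and Corollary~\ref{cor:free}).

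We then show that the construction leaves essentially nothing to gain for odometers that read the total R\'enyi cost. With output-dependent costs, the valid odometers are exactly those lying above a mixture (Theorem~\ref{thm:complete}). In L\'ecuyer's model, where costs are announced before each query, mixtures cannot be lowered (Theorem~\ref{thm:admissible}). For concentrated DP in that model they dominate all valid odometers up to a constant factor in $\delta$ (Theorem~\ref{thm:converse}). As an application, we compute the price of adaptive Gaussian composition with its sharp constant (Theorem~\ref{thm:price}).

\section{Privacy Background}

\subsection{Differential Privacy}

\paragraph{Definition.} Let $P$ and $Q$ be the output distributions of a mechanism on neighboring datasets. Write $Z=dP/dQ$ and $\loss=\log Z$. An odometer reports a value $\epsilon$ that is a function of the output, so we use the ex-post form of $(\epsilon,\delta)$-DP \cite[Definition 5]{Ghazi}: for all events $S$,
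\begin{equation}\label{eq:dp}
P(S)\le \E_Q[e^{\epsilon}\mathbf 1_S]+\delta .
\end{equation}
For constant $\epsilon$ this is the usual definition. In general it gives $P(S\cap\{\epsilon\le\epsilon_0\})\le e^{\epsilon_0}Q(S)+\delta$ for every $\epsilon_0$. We allow negative values of $\epsilon$, which can always be raised to zero. The worst event is $\{Z>e^\epsilon\}$, so \eqref{eq:dp} is equivalent to
\begin{equation}\label{eq:hockey}
\Delta:=\E_Q(Z-e^{\epsilon})_+=\E_P(1-e^{\epsilon-\loss})_+\le\delta .
\end{equation}

\paragraph{Properties.} By \eqref{eq:hockey}, the tail bound $P(\loss>\epsilon)\le\delta$ implies \eqref{eq:dp}. Also by \eqref{eq:hockey}, we may replace $\mathbf 1_S$ in \eqref{eq:dp} with any $[0,1]$-valued function. The guarantee therefore survives any randomized post-processing that retains the reported $\epsilon$, which tail bounds do not \cite{RKH}.

\subsection{R\'enyi Differential Privacy}

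\paragraph{Definition.} We always write $\lambda=\alpha-1$ for an order $\alpha>1$. The R\'enyi divergence is $D_\alpha(P\|Q)=\frac1\lambda\log\E_QZ^\alpha$. A mechanism has RDP curve $R$ if this is at most $R(\alpha)$ for all neighbors \cite{Mir}. The curve $R(\alpha)=\alpha\rho$ defines $\rho$-zCDP \cite{BS}, and is attained by the Gaussian mechanism. As the argument of a function, we abbreviate this curve to $\rho$.

\paragraph{Conversion.} For $\gamma>0$, the function $z\mapsto z-\gamma z^\alpha e^{-\lambda r}$ is maximized at $z=e^r(\alpha\gamma)^{-1/\lambda}$. Hence
\begin{equation}\label{eq:atom}
\log\sup_{z>0}\big(z-\gamma z^\alpha e^{-\lambda r}\big)=r+b_\alpha(\gamma),\qquad
b_\alpha(\gamma):=\frac1\lambda\log\frac1{\alpha\gamma}+\log\Big(1-\frac1\alpha\Big).
\end{equation}
Since $(1-1/\alpha)^{\alpha}\le 1/e\le(1-1/\alpha)^{\lambda}$,
\begin{equation}\label{eq:b}
\log\frac1{e\alpha\gamma}\le\lambda\, b_\alpha(\gamma)\le\log\frac1{e\lambda\gamma}.
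\end{equation}
Our benchmark is the standard accountant for a curve fixed in advance \cite{BBGHS,CKS}, over orders $\alpha\ge2$:
\[
N_\delta(R)=\inf_{\alpha\ge2}\big(R(\alpha)+b_\alpha(\delta)\big).
\]
At each order it improves on the conversion $R(\alpha)+\log(1/\delta)/\lambda$ of \cite{Mir}, which is the one used in \cite{Lec,Ghazi,RKH}.

\section{Mixture Odometers}

\subsection{The Odometer Setup}

Fix a Borel set of orders $\Lambda\subseteq(1,\infty)$. A \emph{curve} is a measurable function $\Lambda\to[0,\infty)$. Algorithm~\ref{alg} describes the interaction, following \cite{RRUV,Lec}. The horizon $k$ is arbitrary. The adversary's coins are part of the view, and it stops by issuing empty queries of cost zero. All choices are assumed jointly measurable.

\begin{algorithm}[H]
\caption{Interaction with an odometer $U$ in world $b\in\{0,1\}$}\label{alg}
\begin{algorithmic}
\FOR{$i=1,\dots,k$}
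\STATE Given $v_1,\dots,v_{i-1}$, the adversary picks neighbors $D_i^0,D_i^1$ and a mechanism $M_i$
\STATE It observes $v_i\sim M_i(D_i^b)$ and is charged a curve $r_i$
\ENDFOR
\STATE Release the view $(v_1,\dots,v_k)$ and the reading $\epsilon=U(R_k)$, where $R_i=r_1+\dots+r_i$
\end{algorithmic}
\end{algorithm}

Let $P,Q$ be the distributions of the view in worlds $0$ and $1$, and $P_i,Q_i$ the conditional distributions of $v_i$. Let $Z_i$ be the likelihood ratio of the first $i$ outputs. We consider two kinds of costs.

\paragraph{Announced costs.} The curve $r_i$ is chosen before $v_i$ is drawn, and bounds both $D_\alpha(P_i\|Q_i)$ and $D_\alpha(Q_i\|P_i)$ on $\Lambda$. This is the model of \cite{Lec}.

\paragraph{Output-dependent costs.} The curve $r_i$ may also depend on $v_i$. We require that $P_i,Q_i$ be mutually absolutely continuous and that, for all $\alpha\in\Lambda$,
\begin{equation}\label{eq:expost}
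\E_{Q_i}\big[(dP_i/dQ_i)^\alpha e^{-\lambda r_i(\alpha)}\big]\le1,\qquad
\E_{P_i}\big[(dQ_i/dP_i)^\alpha e^{-\lambda r_i(\alpha)}\big]\le1 .
\end{equation}
This is ex-post RDP \cite{Ghazi,RKH}. It includes announced costs, and also covers noise reduction and private selection.

\medskip
An \emph{odometer} is a map $U$ from curves to $[-\infty,\infty]$. It is \emph{$\delta$-valid} for a class of adversaries if \eqref{eq:dp} holds for each of them. Our classes are closed under exchanging the two worlds, so the guarantee then holds in both directions.

\subsection{R\'enyi Differential Privacy Analysis}

Let $\Theta=\Lambda\cup(1-\Lambda)\cup\{0,1\}$. For $z>0$, a curve $R$ and $\alpha\in\Lambda$, put
\[
h_\alpha(z,R)=z^\alpha e^{-\lambda R(\alpha)},\qquad h_{1-\alpha}(z,R)=z^{1-\alpha}e^{-\lambda R(\alpha)},\qquad h_0=1,\qquad h_1=z .
\]
A finite measure $\nu$ on $\Theta$, with total mass $|\nu|$, defines the \emph{mixture odometer}
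\[
U_\nu(R)=\log\sup_{z>0}\big(z-H_\nu(z,R)\big),\qquad H_\nu(z,R)=\int h_\theta(z,R)\,\nu(d\theta).
\]
We set $U_\nu=-\infty$ when the supremum is not positive. Computing a reading is a concave maximization in one variable.

\begin{theorem}[Mixture Odometer]\label{thm:mix}
Let $|\nu|\le\delta$. For output-dependent costs, and hence for announced costs:
\begin{enumerate}
\item[(a)] $U_\nu$ is $\delta$-valid;
\item[(b)] $P\big(\exists i:\ H_\nu(Z_i,R_i)\ge Z_i\big)\le\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $h_\theta(Z_i,R_i)=h_\theta(Z_{i-1},R_{i-1})\,h_\theta(dP_i/dQ_i,r_i)$. By \eqref{eq:expost}, the last factor has conditional mean at most $1$ under $Q$. By Tonelli's theorem, $H_\nu(Z_i,R_i)$ is a nonnegative $Q$-supermartingale starting at $|\nu|$. The definition of $U_\nu$ gives
\[
(z-e^{U_\nu(R)})_+\le H_\nu(z,R)\quad\text{for all }z,R.
\]
Taking expectations at $(Z_k,R_k)$ proves \eqref{eq:hockey}, which is (a). The process $H_\nu(Z_i,R_i)/Z_i$ is a nonnegative $P$-supermartingale starting at $|\nu|$, and Ville's maximal inequality gives (b).
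\end{proof}

Part (b) is the classical method of mixtures \cite{RS,HRMS}. For finite $\Lambda$, put mass $\delta/(2|\Lambda|)$ on each $\alpha$ and each $1-\alpha$. Then with probability at least $1-\delta$, at all times,
\[
|\log Z_i|\le\min_{\alpha\in\Lambda}\Big(R_i(\alpha)+\frac{\log(2|\Lambda|/\delta)}{\alpha-1}\Big).
\]
This implies Theorem 2 of \cite{Lec} and its extension to several orders. There, $R_i(\alpha)$ is rounded up to the $f$-th grid point and the logarithm contains an extra factor $f^2$.

Part (a) gives strictly smaller readings than (b). Suppose that $\nu$ is carried by $\Lambda$, and let $T_\nu(R)$ be the upper bound on the loss from (b), which solves $H_\nu(e^{T_\nu},R)=e^{T_\nu}$. Suppose that the probability measure $e^{-T_\nu}h_\alpha(e^{T_\nu},R)\,\nu(d\alpha)$ has finite mean $\bar\alpha$. Jensen's inequality gives $H_\nu(z,R)\ge z(ze^{-T_\nu})^{\bar\alpha-1}$, so by \eqref{eq:atom}
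\begin{equation}\label{eq:gain}
U_\nu(R)\le T_\nu(R)-\frac{\log\bar\alpha}{\bar\alpha-1}-\log\frac{\bar\alpha}{\bar\alpha-1}.
\end{equation}
This applies to the odometers of \cite{WRRW}, which are derived from a single exponential supermartingale, a normal mixture, and a countable union bound. It also applies to the conversion of \cite[Lemma 7]{Ghazi}, which equals $T_\nu$ for a single atom.

\subsection{Instantiating the Odometer}

Small budgets call for large orders. A tail bound needs new orders at every smaller scale, which is the source of the $\log\log n$ term. By \eqref{eq:b}, the DP guarantee gains only $O(\delta)$ from orders beyond $1/\delta$. We therefore define
\[
y(\lambda)=\log\frac{e}{\lambda\delta},\qquad
\nu^\star(d\alpha)=\frac{\delta\,d\lambda}{\lambda\,y(\lambda)^2}\quad\text{for }0<\lambda\le1/\delta .
\]
The density has antiderivative $\delta/y(\lambda)$, so $|\nu^\star|=\delta$. Write $U^\star=U_{\nu^\star}$. R\'enyi divergences are nondecreasing in the order, so we state our bounds for nondecreasing curves.

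\begin{theorem}[Universal Odometer]\label{thm:univ}
Let $\Lambda\supseteq(1,1+1/\delta]$. The odometer $U^\star$ is $\delta$-valid, and for every nondecreasing curve $R$,
\[
U^\star(R)\le\inf_{0<\lambda\le1/\delta}\Big(R(1+\lambda)+\frac{y(\lambda)+3\log(1+y(\lambda))}{\lambda}\Big).
\]
\end{theorem}
\begin{proof}
Validity is Theorem~\ref{thm:mix}. Fix $\lambda$ and let $y=y(\lambda)\ge1$. For any $u$ we have $u\,y(u)^2=(e/\delta)\,y(u)^2e^{-y(u)}$. The function $x^2e^{-x}$ increases by a factor $4/e$ on $[1,2]$ and decreases afterwards. So the density of $\nu^\star$ is at least $e\delta/(4\lambda y^2)$ throughout $(0,\lambda]$.

On the interval $[\lambda-\frac{2\lambda}{y+1},\lambda]$, the measure $\nu^\star$ thus dominates a uniform measure with mass and mean
\[
\gamma=\frac{e\delta}{2y^2(y+1)},\qquad\bar\lambda=\frac{\lambda y}{y+1}.
\]
Monotonicity of $R$ and Jensen's inequality give $H_{\nu^\star}(z,R)\ge\gamma z\,(ze^{-R(1+\lambda)})^{\bar\lambda}$. By \eqref{eq:atom} and \eqref{eq:b},
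\[
U^\star(R)\le R(1+\lambda)+\frac1{\bar\lambda}\log\frac1{e\bar\lambda\gamma}.
\]
Here $1/(e\bar\lambda\gamma)=2y(y+1)^2e^{y-3}\le e^{y+a}$, where $a=3\log(1+y)-2$. Since $a\le y$, the last term is at most
\[
\frac{(1+1/y)(y+a)}{\lambda}\le\frac{y+a+2}{\lambda}.\qedhere
\]
\end{proof}

\begin{corollary}[Non-adaptive Rates]\label{cor:free}
Let $\Lambda=(1,\infty)$ and $\delta\le1/2$.
\begin{enumerate}
\item[(a)] For each $\eta>0$ there is $C_\eta$, depending only on $\eta$, such that $U^\star(R)\le(1+\eta)N_\delta(R)+C_\eta\delta$ for all nondecreasing curves $R$.
\item[(b)] For $\rho>0$, let $Y=1+\max\{0,\log(\sqrt\rho/\delta)\}$ and $G=Y+3\log(1+Y)$. Then $U^\star(\rho)\le\rho+2\sqrt{\rho G}+6\delta$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Fix $\alpha\ge2$. If $\lambda\le1/\delta$, then \eqref{eq:b} and $\alpha\le2\lambda$ give $b_\alpha(\delta)\ge(y-3)/\lambda$, where $y=y(\lambda)$. Using $R\ge0$ and $1/\lambda=\delta e^{y-1}$,
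\[
U^\star(R)-(1+\eta)\big(R(\alpha)+b_\alpha(\delta)\big)\le\delta\, e^{y-1}\big(3+3\eta+3\log(1+y)-\eta y\big).
\]
The coefficient of $\delta$ is bounded above over $y\ge1$. If $\lambda>1/\delta$, Theorem~\ref{thm:univ} at $1/\delta$ gives $U^\star(R)\le R(\alpha)+4\delta$. Taking $r=0$ and $z=1$ in \eqref{eq:atom} gives $b_\alpha(\delta)\ge\log(1-\delta)\ge-2\delta$, so the difference is again $O_\eta(\delta)$.

(b) Take $\lambda=\min\{\sqrt{G/\rho},1/\delta\}$. Then $y(\lambda)\le Y$, so
\[
U^\star(\rho)\le\rho+\sqrt{\rho G}+\max\{\sqrt{\rho G},\,G\delta\}.
\]
If $G\delta>\sqrt{\rho G}$ then $e^{2(Y-1)}<G$, which forces $Y<2$ and $G<6$.
\end{proof}

\subsection{$(\epsilon,\delta)$-DP Implications}

Queries with their own failure probabilities are handled by the decomposition that \cite{WRRW} use for filters.

\begin{corollary}[Approximate Queries]\label{cor:approx}
Suppose that each query announces $(r_i,\delta_i)$, and that $P_i=(1-\delta_i)P_i'+\delta_iP_i''$ and $Q_i=(1-\delta_i)Q_i'+\delta_iQ_i''$, where $(P_i',Q_i')$ has cost $r_i$. Then \eqref{eq:dp} holds with $\epsilon=U_\nu(R_k)$ and $\delta=|\nu|+\E_P\sum_i\delta_i$.
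\end{corollary}
\begin{proof}
Let $P',Q'$ be the views generated by the primed kernels, and $w=\prod_i(1-\delta_i)$. Then $P\ge wP'$ and $Q\ge wQ'$. The mass of $P-wP'$ is the probability that some query draws from $P_i''$, which is at most $\E_P\sum_i\delta_i$. Theorem~\ref{thm:mix}, applied to $(P',Q')$ and the function $w\mathbf 1_S$, gives
\[
\E_{P'}[w\mathbf 1_S]\le\E_{Q'}[e^\epsilon w\mathbf 1_S]+|\nu|\le\E_Q[e^\epsilon\mathbf 1_S]+|\nu|.\qedhere
\]
\end{proof}

An $(\epsilon_i,\delta_i)$-DP query has such a decomposition with $r_i(\alpha)=\alpha\epsilon_i^2/2$ \cite{BS}. Corollary~\ref{cor:free}(b) then applies with $\rho=\frac12\sum_i\epsilon_i^2$. For parameters fixed in advance, the square root term of Kairouz et al.\ \cite{KOV} is $2\sqrt{\rho\log(e+\sqrt{2\rho}/\delta)}$. Its ratio to ours tends to $1$ as $\sqrt\rho/\delta\to\infty$. In particular, the $\log\log n$ lower bound of \cite[Theorem 6.1]{RRUV} does not extend from tail bounds to the guarantee \eqref{eq:dp}.

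\section{Optimal Odometers}

We now ask whether a different construction could give smaller readings.

\subsection{Output-Dependent Costs}

Here the answer is exact. The proof is a separation argument of the kind used to describe e-variables under moment constraints \cite{Cle,LRR}.

\begin{theorem}[All Valid Odometers]\label{thm:complete}
Let $\Lambda\subset(1,\infty)$ be compact, for instance finite, and restrict to continuous curves. An odometer $U$ is $\delta$-valid for output-dependent costs if and only if $U\ge U_\nu$ for some measure $\nu$ on $\Theta$ with $|\nu|=\delta$.
\end{theorem}
\begin{proof}
Sufficiency is Theorem~\ref{thm:mix}. For necessity, put $\phi(z,R)=(z-e^{U(R)})_+$. We claim that for finitely many points $(z_j,R^j)$ and weights $q_j>0$,
\begin{equation}\label{eq:lp}
\sum_jq_j\phi(z_j,R^j)\le\delta\max_{\theta\in\Theta}\sum_jq_jh_\theta(z_j,R^j).
\end{equation}
By homogeneity, it is enough to bound the left side by $\delta$ when the maximum is less than $1$. In that case, consider a single query whose outcome $j$ has $Q$-probability $q_j$, $P$-probability $q_jz_j$ and cost $R^j$. The cases $\theta=0,1$ show that both distributions have positive mass left over. Put it on one more outcome, with a constant cost. As that cost grows, the outcome's contribution to \eqref{eq:expost} tends to zero uniformly on $\Lambda$. So \eqref{eq:expost} holds for a large enough cost, and validity gives the claim.

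By \eqref{eq:lp}, the convex hull of the functions $\theta\mapsto\delta h_\theta(z,R)-\phi(z,R)$ in $C(\Theta)$ is disjoint from the open convex cone of strictly negative functions. The Hahn--Banach and Riesz theorems give a probability measure $p$ on $\Theta$ under which each of these functions has nonnegative integral. With $\nu=\delta p$ we get $H_\nu(z,R)\ge z-e^{U(R)}$ for all $z$ and $R$. This is $U\ge U_\nu$.
\end{proof}

The same proof applies to $\phi(z,R)=z\mathbf 1\{|\log z|>U(R)\}$. It shows that every valid tail bound in this model is a consequence of Theorem~\ref{thm:mix}(b).

\subsection{Announced Costs}

An adversary who must announce costs is weaker, but it can still use up all of $\delta$. In this subsection $\nu\ne0$ is carried by a bounded subset of $\Lambda$. Then $\partial_zH_\nu(z,R)$ increases continuously from $0$ to $\infty$. So $z-H_\nu(z,R)$ has a unique maximizer $z^*(R)$, at which $\partial_zH_\nu=1$. Both $z^*$ and $U_\nu$ are nondecreasing in $R$. Rescaling $z$ shows that $U_\nu(R+c)=U_\nu(R)+c$ for constants $c\ge0$, so $U_\nu$ is $1$-Lipschitz in the supremum norm over the orders that carry $\nu$.

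The next lemma adapts the change of measure of Robbins and Siegmund \cite{RS}.

\begin{lemma}[Gaussian Attack]\label{lem:bm}
Let $z\le z^*(R)$, and let $W$ be a standard Brownian motion under $Q$. Put
\[
Z_t=ze^{W_t-t/2},\qquad R_t(\alpha)=R(\alpha)+\alpha t/2,\qquad \tau=\inf\{t:Z_t\ge z^*(R_t)\}.
\]
Let $Q_\alpha$ give $W$ drift $\alpha$. Then for every $t_0\ge0$,
\begin{equation}\label{eq:bm}
\E_Q\big[Z_\tau-e^{U_\nu(R_\tau)};\ t_0\le\tau<\infty\big]=\int h_\alpha(z,R)\,Q_\alpha(\tau\ge t_0)\,\nu(d\alpha).
\end{equation}
For $t_0=0$ the right side is $H_\nu(z,R)$.
\end{lemma}
\begin{proof}
By continuity $Z_\tau=z^*(R_\tau)$, so $Z_\tau-e^{U_\nu(R_\tau)}=H_\nu(Z_\tau,R_\tau)$. We have $h_\alpha(Z_t,R_t)=h_\alpha(z,R)e^{\alpha W_t-\alpha^2t/2}$, and the last factor is the density process of $Q_\alpha$. This gives \eqref{eq:bm} with $Q_\alpha(t_0\le\tau<\infty)$ on the right.

It remains to show that $Q_\alpha(\tau<\infty)=1$ for $\alpha>1$ in the support of $\nu$. Note that
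\[
\partial_zH_\nu(Z_t,R_t)\ge\frac{H_\nu(Z_t,R_t)}{Z_t}=\int\frac{h_\beta(z,R)}{z}\,e^{(\beta-1)(W_t-(\beta+1)t/2)}\,\nu(d\beta).
\]
Under $Q_\alpha$ we have $W_t/t\to\alpha$. The integrand then tends to infinity for all $\beta\in(1,2\alpha-1)$, a set of positive $\nu$-measure. By Fatou's lemma the derivative eventually exceeds $1$.
\end{proof}

This attack can be approximated in Algorithm~\ref{alg}. Let $W$ have drift $1$ under $P$. Its increments over an interval of length $s$ amount to a Gaussian mechanism of cost $\alpha s/2$, together with a data-independent Brownian bridge. The adversary queries consecutive intervals, and stops after the one containing $\tau$ or at a finite horizon. Let the mesh tend to zero and the horizon to infinity. By Fatou's lemma, $\liminf\Delta$ is at least the expected payoff at time $\tau$. We may therefore describe attacks in continuous time.

Call a curve $R'$ \emph{exact} if $R'(\alpha)=D_\alpha(P'\|Q')\ge D_\alpha(Q'\|P')$ on $\Lambda$, for some pair $(P',Q')$ with bounded privacy loss. The curves of randomized response and of the Laplace mechanism are exact, as are sums of exact curves. On bounded $\Lambda$, Gaussian curves are uniform limits of exact curves.

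\begin{theorem}[Mixtures Cannot Be Lowered]\label{thm:admissible}
Let $\Lambda\subseteq(1,A]$. Let $\nu$ be carried by $\Lambda$, with $|\nu|=\delta>0$ and $\int\alpha\,d\nu<1$.
\begin{enumerate}
\item[(a)] The supremum of $\Delta$ for $U_\nu$, over adversaries using only Gaussian queries, is exactly $\delta$.
\item[(b)] Let $U\le U_\nu$ be $\delta$-valid for announced costs. Then $U(R)\ge U_\nu(R')$ whenever $R'$ is exact and $\inf_\Lambda(R-R')>0$. If $U$ is continuous in the supremum norm, it equals $U_\nu$ on all exact curves and their uniform limits.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\partial_zH_\nu(1,0)=\int\alpha\,d\nu<1$, we have $z^*(0)>1$. Part (a) follows from Theorem~\ref{thm:mix} and Lemma~\ref{lem:bm} started at $(1,0)$.

For (b), suppose that $g=e^{U_\nu(R')}-e^{U(R)}>0$. Let $(P',Q')$ realize $R'$, with $dP'/dQ'\le\Gamma$. Choose $s>0$ with $R\ge R'+As$. Run the Gaussian attack from $(1,0)$, on meshes that divide $s$, with two changes.
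\begin{itemize}
\item If the attack is still running at time $s$ and $Z_s\le1/\Gamma$, insert the query $(P',Q')$ at cost $R'$, and then resume.
\item Let $E$ be the event that this insertion occurs and $\tau\le2s$. On $E$ the total cost is at most $R'+As$. Raise it to exactly $R$ with a final query that ignores the data.
\end{itemize}
After an insertion the likelihood ratio is at most $1$, so Lemma~\ref{lem:bm} applies from the new state. Since $R'$ is exact, the insertion preserves the $Q$-mean of every $h_\alpha$. With or without the insertion, the conditional mean at time $s$ of $(Z_\tau-e^{U_\nu(R_\tau)})\mathbf 1\{\tau<\infty\}$ for a running attack is therefore $H_\nu(Z_s,R_s)$. Its overall mean is thus still $\delta$.

Off $E$, the reading of $U$ is at most $U_\nu(R_\tau)$. On $E$, we have $e^{U(R)}\le e^{U_\nu(R_\tau)}-g$, because $R_\tau\ge R'$. Hence $\liminf\Delta\ge\delta+g\,Q(E)$. With positive probability, $Z_t$ stays below $z^*(0)$ until time $s$, is then below $1/\Gamma$, and rises above $z^*(R)$ by time $2s$. So $Q(E)>0$, contradicting validity. The last claim follows by taking $R=R'+c$ with $c\downarrow0$, and from the continuity of $U_\nu$.
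\end{proof}

The theorem applies to $U^\star$ on $\Lambda=(1,1+1/\delta]$ for $\delta\le1/2$, since
\[
\int\alpha\,d\nu^\star=\delta+\int_0^\infty\frac{e^{-u}}{(1+u)^2}\,du<\delta+\tfrac12 .
\]

\subsection{Announced Concentrated DP Costs}

Theorem~\ref{thm:admissible} does not exclude good odometers of an entirely different shape. For zCDP we now exclude them, without assuming that the odometer is monotone or continuous. From here on $\Lambda=(1,\infty)$.

We use two tools. First, $h_{\alpha+u}(z,\rho)\,h_{\alpha-u}(z,\rho)=e^{-2\rho u^2}h_\alpha(z,\rho)^2$ for $|u|<\lambda$. By the AM--GM inequality,
\begin{equation}\label{eq:window}
h_{\alpha+u}(z,\rho)+h_{\alpha-u}(z,\rho)\ge2e^{-\rho u^2}h_\alpha(z,\rho).
\end{equation}
Second, a zCDP query can jump to a prescribed loss with half the probability allowed by the Chernoff bound.

\begin{lemma}[Jump Query]\label{lem:jump}
For $s>0$ and $x\ge0$ there is a two-outcome query of cost $\alpha s/2$ whose first outcome has loss $s/2+x$ and $P$-probability $\frac12e^{-x^2/(2s)}$.
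\end{lemma}
\begin{proof}
Let $\rho=s/2$ and $a=1+x/s$. Give the first outcome probability $p=\frac12e^{-(a-1)^2\rho}$ under $P$ and $q=\frac12e^{-a^2\rho}$ under $Q$. Its probability and loss are as stated. Define
\[
F(\theta)=e^{\theta(\theta-1)\rho}-p^\theta q^{1-\theta}=p^\theta q^{1-\theta}\big(2e^{\rho(\theta-a)^2}-1\big).
\]
The function $f(u)=2e^{u^2/2}-1$ satisfies $ff''-(f')^2=2e^{u^2/2}(2e^{u^2/2}-1-u^2)>0$, so $F$ is log-convex. For $\theta\notin[0,1]$ it follows that
\[
F(\theta)\ge F(1)^\theta F(0)^{1-\theta}=(1-p)^\theta(1-q)^{1-\theta}.
\]
Taking $\theta=\alpha$ and $\theta=1-\alpha$ bounds both R\'enyi divergences by $\alpha\rho$.
\end{proof}

\begin{theorem}[All Valid zCDP Odometers]\label{thm:converse}
There is an absolute constant $C$ with the following property. If $U$ is $\delta$-valid for announced costs of the form $r_i(\alpha)=\alpha\rho_i$, then there is a measure $\nu$ with $|\nu|\le C\delta$ such that $U_\nu(\rho)\le U(\rho)$ for all $0\le\rho\le1/\delta$.
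\end{theorem}
\begin{proof}
Let $M\ge4$ be a large absolute constant. If $\delta>1/(2M)$, a unit mass at $\theta=1$ gives $U_\nu=-\infty$. So assume $\delta\le1/(2M)$. We measure cost by $t=2\rho$.

\emph{Step 1: very small costs.} A query that ignores the data shows that $U(\rho)\ge\log(1-\delta)$ for all $\rho$. Give $\nu$ an atom of mass $M\delta$ at $\alpha=1/(M\delta)$. For $t\le M^2\delta^2$, \eqref{eq:atom} gives
\[
U_\nu(t/2)\le M\delta/2+\log(1-M\delta)\le-M\delta/2\le\log(1-\delta).
\]

\emph{Step 2: single jumps.} It remains to treat $t\in[M^2\delta^2,2/\delta]$ with $U(t/2)<\infty$. For these $t$, put
\[
\zeta_t=\max\Big\{1,\frac{U(t/2)-t/2}{\sqrt t}\Big\},\qquad
\lambda_t=\frac{\zeta_t}{\sqrt t},\qquad
d_t=\frac1{1+\lambda_t},\qquad
w_t=d_te^{-\zeta_t^2/2}.
\]
An interaction that ends with cost $\alpha t/2$ and loss $t/2+\lambda_tt+d_t$ has $1-e^{\epsilon-\loss}\ge d_t/2$. Since $\lambda_td_t\le1$ and $d_t\le\sqrt t$, one jump query does this with probability at least $\frac12e^{-\zeta_t^2/2-3/2}$. Validity gives $w_t\le18\delta$. Using $\zeta\le e^{\zeta^2/2}$, we get
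\begin{equation}\label{eq:zeta}
e^{-\zeta_t^2}\le18\delta\,(1+t^{-1/2})\le27/M .
\end{equation}
For large $M$ this forces $\zeta_t\ge4$, and then $U(t/2)=t/2+\lambda_tt$.

\emph{Step 3: the measure.} Assign $t$ to the \emph{cell} $(T,m)$, where $T$ is the integer power of two with $2T\le t<4T$, and $m=\lfloor\lambda_t\sqrt T\rfloor$. Since $\zeta_t/2<\lambda_t\sqrt T\le\zeta_t/\sqrt2$,
\begin{equation}\label{eq:cell}
m\ge2,\qquad\sqrt2\,m\le\zeta_t\le4m .
\end{equation}
In each nonempty cell $c$, pick a point $t_c$ at which $w$ is at least half of its supremum over the cell. Write $\zeta_c,\lambda_c,d_c,w_c$ for the values at $t_c$. Only finitely many $T$ occur and $w_c\le e^{-m^2}$, so $\Sigma=\sum_cw_c$ is finite.

For each cell, add to $\nu$ a mass $24w_c$, spread uniformly over $\lambda\in[(m-1)/\sqrt T,(m+2)/\sqrt T]$. For any $t$ in the cell, the window $\lambda_t\pm1/\sqrt T$ receives mass $16w_c\ge8w_t$ from it. Apply \eqref{eq:window} with $\rho u^2\le2$. As $8>e^2$, we obtain $H_\nu(z,t/2)\ge w_th_{1+\lambda_t}(z,t/2)$. By \eqref{eq:atom},
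\[
U_\nu(t/2)\le\frac{(1+\lambda_t)t}2+\frac{\zeta_t^2}{2\lambda_t}=U(t/2).
\]
Since $|\nu|=M\delta+24\Sigma$, it remains to prove $\Sigma=O(\delta)$.

\emph{Step 4: an attack on many cells.} Keep only the cells for which $\log_2T$ lies in one residue class modulo $10$. Choose the class so that their total weight $\Sigma'$ is at least $\Sigma/10$.

The adversary makes Gaussian queries that bring its total cost to $\alpha T/2$, for each kept $T$ in increasing order. Let $B_T$ be the loss at that point minus $T/2$. Under $P$ these are values of a standard Brownian motion. The first time that $c=(T,\lfloor B_T/\sqrt T\rfloor)$ is a kept cell, the adversary \emph{commits} to $c$. It then makes the jump query with
\[
s=t_c-T,\qquad x=\lambda_ct_c+d_c-B_T,
\]
and stops. A successful jump ends in the state described in Step 2.

On committing, $B_T=\lambda_cT+u\sqrt T$ with $|u|\le1$, so $x=\lambda_cs+d_c-u\sqrt T$. We have $s\ge T$, $\lambda_c\sqrt T\ge2$ and $d_c\le1/\lambda_c\le\sqrt T$. Hence $x\ge0$ and
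\[
\frac{x^2}{2s}\le\frac{\lambda_c^2s}2-\lambda_cu\sqrt T+3=\frac{\zeta_c^2}2-\Big(\lambda_cB_T-\frac{\lambda_c^2T}2\Big)+3 .
\]
Let $P_c$ give $B$ drift $\lambda_c$. Its density up to time $T$ is $e^{\lambda_cB_T-\lambda_c^2T/2}$. Commitments to different cells are disjoint events, so
\begin{equation}\label{eq:attack}
\delta\ge\Delta\ge\frac1{4e^3}\sum_{c\text{ kept}}w_c\,P_c(\text{commit to }c).
\end{equation}

\emph{Step 5: cells that are reached.} For each kept time $T'$, let $c'=(T',m')$ be its cell with the smallest second coordinate. Say that $c=(T,m)$ is \emph{shadowed} by $T'$ if $T'<T$ and $\lambda_c\sqrt{T'}>m'/2$.

Suppose that $c$ is not shadowed. Under $P_c$, the variable $B_T/\sqrt T$ is normal with variance $1$ and mean in $[m,m+1)$. It falls in that interval with probability at least $1/3$. A commitment at an earlier time $T'$ requires $B_{T'}/\sqrt{T'}\ge m'$. By \eqref{eq:zeta} and \eqref{eq:cell}, this has $P_c$-probability at most
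\[
e^{-m'^2/8}\le e^{-\zeta_{c'}^2/128}\le(18\delta)^{1/128}+(18\delta/\sqrt{T'})^{1/128}.
\]
Summing over powers of two $T'\in[M^2\delta^2/4,1/\delta]$ gives $O(\delta^{1/128}\log(1/\delta)+M^{-1/128})$. As $\delta\le1/(2M)$, this is at most $1/6$ for large $M$. So $P_c(\text{commit to }c)\ge1/6$. By \eqref{eq:attack}, the cells that are not shadowed have total weight at most $24e^3\delta$.

\emph{Step 6: shadowed cells.} Suppose that $c=(T,m)$ is shadowed by $T'$, and write $T=2^{10j}T'$ with $j\ge1$. Then $m+1>32^jm'/2$, so $m\ge16jm'$. Also $\lambda_c>m'/(2\sqrt{T'})\ge\lambda_{c'}/4$. By \eqref{eq:cell},
\[
w_c\le4e^{8m'^2-m^2}w_{c'}\le4e^{-m^2/2}w_{c'} .
\]
Summing over $j\ge1$ and $m\ge16j$, the cells shadowed by $T'$ weigh at most $w_{c'}/2$ in total. Summing over $T'$, all shadowed cells together weigh at most $\Sigma'/2$. Therefore $\Sigma\le10\Sigma'\le480e^3\delta$.
\end{proof}

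\section{Applications to Gaussian Composition}

An analyst who adapts the noise level and stops early may wish to keep using the usual accountant, with a smaller parameter $\gamma$ in place of $\delta$. Mixtures determine how much smaller it has to be, and they give both the upper and the lower bound.

\subsection{The Price of Adaptivity}

\begin{theorem}[Sharp Price]\label{thm:price}
Let $\delta^*(\gamma)$ be the least $\delta$ for which $N_\gamma$ is $\delta$-valid for announced zCDP costs. As $\gamma\to0$,
\[
\delta^*(\gamma)=\Big(\frac2{3\sqrt\pi}+o(1)\Big)\,\gamma\log^{3/2}(1/\gamma).
\]
The upper bound also holds for output-dependent zCDP costs. The lower bound uses only Gaussian queries and early stopping.
\end{theorem}
\begin{proof}
Let $\ell=\log(1/\gamma)$, $\rho_2=\log(1/(2\gamma))$ and $\kappa=\log(1/(\alpha\gamma))$. The derivative of $\alpha\rho+b_\alpha(\gamma)$ in $\alpha$ is $\rho-\kappa/\lambda^2$. So for $\rho\le\rho_2$ the best order $\alpha$ lies in $[2,1/\gamma]$ and satisfies $\rho\lambda^2=\kappa$. For $\rho\ge\rho_2$ it is $\alpha=2$. Below, $\alpha$ is this best order, and densities are given in the variable $x=\beta-1$ for an order $\beta$. Fix $\eta\in(0,1/4)$.

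\emph{Upper bound.} Let $J(\kappa)=\int_{-\eta}^\eta e^{-\kappa s^2}ds$. This function is positive, continuous and asymptotic to $\sqrt{\pi/\kappa}$. So there is $C_\eta$ with $1/J(\kappa)\le(1+\eta)\sqrt{\kappa/\pi}+C_\eta$ for all $\kappa\ge0$. Let $\nu$ consist of an atom $\gamma$ at order $2$ and the density
\[
\frac{(1+\eta)\gamma}x\Big((1+\eta)\sqrt{\tfrac1\pi\log\tfrac2{x\gamma}}+C_\eta\Big),\qquad\tfrac12\le x\le\tfrac2\gamma .
\]
For $\rho\le\rho_2$, this density is at least $\gamma/(\lambda J(\kappa))$ on $|x-\lambda|\le\eta\lambda$. Integrating \eqref{eq:window} gives $H_\nu(z,\rho)\ge\gamma h_\alpha(z,\rho)$. For $\rho\ge\rho_2$ the atom gives the same inequality. Hence $U_\nu\le N_\gamma$, and by Theorem~\ref{thm:mix},
\[
\delta^*(\gamma)\le|\nu|=\big((1+\eta)^2+o(1)\big)\tfrac2{3\sqrt\pi}\,\gamma\ell^{3/2}.
\]

\emph{Lower bound.} Let $K=\gamma^{-(1-2\eta)}$. Now let $\nu$ have density
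\[
\frac{(1-2\eta)\gamma}x\sqrt{\tfrac1\pi\log\tfrac1{x\gamma}},\qquad1\le x\le K,
\]
so that $|\nu|=(1-2\eta)(1-(2\eta)^{3/2})\frac2{3\sqrt\pi}\gamma\ell^{3/2}$. Let $\rho_1=\eta\ell/(\gamma^{-(1-\eta)}-1)^2$, the cost at which $\kappa=\eta\ell$. We claim that for small $\gamma$, $U_\nu(\rho)\ge N_\gamma(\rho)$ for all $\rho\ge\rho_1$.

Let $z_\rho$ maximize $z-\gamma h_\alpha(z,\rho)$. It suffices to show $H_\nu(z_\rho,\rho)\le\gamma h_\alpha(z_\rho,\rho)$. For $\rho\le\rho_2$ we have $\log z_\rho=(2\alpha-1)\rho$, and at this point $h_\beta/h_\alpha=e^{-\rho(\beta-\alpha)^2}$. For $\rho>\rho_2$ we have $\log z_\rho=2\rho+\rho_2$, and for $\beta\ge2$,
\[
h_\beta/h_2=e^{(\beta-2)(\rho_2-(\beta-1)\rho)}\le e^{-\rho_2(\beta-2)^2}.
\]
So we only need $\int e^{-\rho(x-\lambda)^2}d\nu\le\gamma$ for $\rho\in[\rho_1,\rho_2]$, where $\kappa\ge\eta\ell$.

The region $|x-\lambda|>\eta\lambda$ contributes at most $|\nu|e^{-\eta^3\ell}=o(\gamma)$. On the remaining region $x\ge\alpha/4$, so the density is at most $\frac{1-2\eta}{1-\eta}\frac\gamma\lambda\sqrt{(\kappa+\log4)/\pi}$. Since $\int_{\mathbb R}e^{-\rho u^2}du=\lambda\sqrt{\pi/\kappa}$, this region contributes at most $(\frac{1-2\eta}{1-\eta}+o(1))\gamma$. Both estimates are uniform in $\rho$, which proves the claim.

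Run the attack of Lemma~\ref{lem:bm} for $\nu$ from $(1,0)$. We have $\partial_zH_\nu(e^{1/K},0)\le e(K+1)|\nu|\to0$, so $z^*\ge e^{1/K}$ throughout. Under $Q_\beta$, the process $\log Z_t$ is a Brownian motion with drift at most $2K$. Since $K^2\rho_1\to0$, it reaches $1/K$ before time $2\rho_1$ with probability $o(1)$, uniformly over the support of $\nu$. The claim and \eqref{eq:bm} with $t_0=2\rho_1$ give $\delta^*(\gamma)\ge(1-o(1))|\nu|$. Letting $\eta\to0$ in both bounds completes the proof.
\end{proof}

The lower bound applies to every rule whose readings never exceed $N_\gamma$, even one that sees the whole view. The upper bound needs no limit on the budget or on the number of queries.

\subsection{A Numerical Comparison}

Take $\delta=10^{-5}$ and the $38$ orders $\{1.25,1.5,\dots,10,16,32\}$ used in \cite{Lec}. Let $\nu$ be uniform on them. At $\rho=1/2$, summing \eqref{eq:window} around $\alpha=5.75$ gives
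\[
H_\nu\ge\frac\delta{38}\sum_{|j|\le17}e^{-j^2/32}\,h_\alpha\ge\frac{10\,\delta}{38}h_\alpha .
\]
At $\rho=2$ and $\alpha=3.5$, the same argument with $|j|\le9$ gives $H_\nu\ge\frac{5\delta}{38}h_\alpha$. Equation \eqref{eq:atom} then yields the mixture row below.

\begin{center}
\begin{tabular}{lcc}
\toprule
Reading & $\rho=1/2$ & $\rho=2$\\
\midrule
Odometer of \cite{Lec} & $6.34$ & $13.98$\\
Conversion of \cite{Ghazi}, with a union bound over the orders & $6.00$ & $13.01$\\
Mixture odometer $U_\nu$ & $\le5.03$ & $\le11.58$\\
\midrule
$\rho+2\sqrt{\rho\log(1/\delta)}$, for a cost fixed in advance & $5.30$ & $11.60$\\
$N_\delta(\rho)$, for a cost fixed in advance & $4.73$ & $10.72$\\
\bottomrule
\end{tabular}
\end{center}

The fourth row is the best value of Mironov's conversion, and no tail boundary $T_\nu$ of mass $\delta$ goes below it. At both budgets, the same untuned odometer reads less than any of those bounds, even when they are tuned to the final budget.

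\section{Related Work}

Rogers et al.\ \cite{RRUV} introduced filters and odometers. R\'enyi filters are due to Feldman and Zrnic \cite{FZ} and L\'ecuyer \cite{Lec}. Haney et al.\ \cite{Han} study odometers defined by the privacy of each truncated interaction, a requirement that concerns one threshold at a time. Recent work shows that exact composition does not give valid filters in general \cite{Reg,Tran}, and that odometers with access to the realized outputs can be more precise \cite{TVC}.

The closest odometers to ours are those of Whitehouse et al.\ \cite{WRRW}, who brought the method of mixtures \cite{RS,HRMS} to adaptive composition. The supermartingale at a single order, and the resulting ex-post RDP guarantee, are in \cite{FZ,Ghazi,RKH}. The pointwise inequality behind \eqref{eq:atom} is the one used in \cite{CKS} for a fixed cost and order. We apply it to a whole mixture, and prove that the result is optimal.

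For costs fixed in advance, optimal conversions from RDP are given in \cite{Aso,Riess}. They can improve on $N_\delta$, and two-outcome mechanisms are extremal there, as in our Lemma~\ref{lem:jump}. Theorem~\ref{thm:complete} is an ex-post counterpart of these results, and uses the duality of \cite{Cle,LRR}. The role of martingales in admissible sequential inference is studied in \cite{RRLK}. The cells in Theorem~\ref{thm:converse} are in the spirit of the classical integral tests for Brownian motion.

\section{Conclusion}

Mixing over R\'enyi orders and converting directly to $(\epsilon,\delta)$-DP gives odometers that do not depend on the dataset size, and that match the standard non-adaptive accountant to first order. With output-dependent costs, they dominate every valid function of the total cost. With announced costs they cannot be lowered, and for zCDP they dominate every valid odometer up to a constant factor in $\delta$.

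The constant in Theorem~\ref{thm:converse} is very large, and we have not tried to optimize it. We also do not characterize all valid odometers for arbitrary announced curves, or those that use more about the queries than their total R\'enyi cost.

\end{document}
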